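# Momentum Truncation Removes Noise: Nearly Linear Sample Complexity in Low-rank Matrix Regression, Where Adam's Is Quadratic

Claude

*Autonomous unpublished manuscript*

**Abstract.** MLorc (Shen et al., 2025) saves optimizer memory by replacing the momentum of an $m\times n$ weight matrix with a rank-$r$ approximation after every step. Its analysis treats this replacement as an error. We prove that it can be a large statistical advantage. We study the momentum-SGD form of MLorc with an exact truncated SVD, at a fixed rank $r\ge1$ and batch size one. In Gaussian matrix regression with bounded signal-to-noise ratio and large dimension, one pass over $T$ samples learns a rank-$k$ target to squared error $\tilde O(k^2(m+n)/T)$, even when $k>r$. No rank constraint, factorization or penalty is placed on the weights. For fixed $k$, this rate is minimax optimal up to logarithms. In the same model, AdamW, Lion and momentum SGD with full state need $\Omega(mn)$ samples for a rank-one target, under every choice of hyperparameters. The upper bound comes from a general estimate for smooth nonconvex objectives. When the stochastic gradients are spectrally bounded and mean-square smooth, and an isotropic perturbation is added, truncated momentum finds spectral-norm stationary points at a rate whose leading term involves only the spectral norm of the stochastic gradients.

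## 1 INTRODUCTION

Optimizer states take up much of the memory used to fine-tune a large language model. Low-rank methods reduce this cost in three ways. LoRA (Hu et al., 2022) restricts the rank of the weight update. GaLore (Zhao et al., 2024) projects gradients onto the leading singular subspace of a recent stochastic gradient. MLorc (Shen et al., 2025) leaves both weights and gradients unrestricted and compresses the momentum at every step.

Shen et al. report that MLorc with rank 4 or 8 outperforms the other two approaches, and in some experiments it also outperforms full fine-tuning. They suggest that compressing the momentum protects against unstable stochastic gradients. Their theorem does not explain these observations. It requires a momentum coefficient of order $(mn)^{-1/2}$, so that the stored momentum has little influence, and a batch size that grows with the accuracy. Moreover, an analysis that bounds the distance to the uncompressed optimizer can show at most that little is lost.

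We ask whether something is *gained*. A dense momentum accumulates noise in all $mn$ directions, while a rank-$r$ momentum has only about $r(m+n)$ degrees of freedom. Truncation therefore discards most of the noise. The difficulty is that it may discard the signal as well. A new gradient direction enters with weight $1-\beta$, is far smaller than the stored singular values, and is removed at once. We show that the signal is recovered nonetheless: a stored subspace that misses a large singular direction of the gradient is unstable, and it rotates.

Our contributions are as follows. The upper bounds concern the momentum-SGD form of MLorc with an exact truncated SVD, and require $\max\{m,n\}$ to exceed a fixed power of $r+\log T$.

- **Convergence at batch size one (Theorem 3.3).** Suppose the objective is smooth and the stochastic gradients are mean-square smooth with spectral norm at most $B$. With an added isotropic perturbation, the average squared spectral norm of the gradient is $\tilde O(B\sqrt{L\Delta/T})$ plus lower-order terms.
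- **Nearly linear sample complexity (Theorem 3.4).** In Gaussian matrix regression with bounded signal-to-noise ratio, no perturbation is needed. The last iterate has squared error $\tilde O(k^2(m+n)/T)$, plus a constant times the best rank-$k$ approximation error of the target. Rank-one momentum suffices.
- **Separation (Theorem 4.1).** In the same model, every optimizer that commutes with entrywise sign changes needs $\Omega(mn)$ samples for a rank-one target. So does momentum SGD when single-sample gradients are compressed before they are averaged.

## 2 RELATED WORK

**Low-rank optimizer states.** He et al. (2024) showed that noise can prevent GaLore from converging, and restored convergence with random subspaces. Yang et al. (2026) add the residual gradient to subspace methods and match the convergence order of their full-state counterparts under a Frobenius variance bound. MoFaSGD (Mahdavinia and Mahdavi, 2025) maintains a factored momentum and is analyzed under a nuclear-norm bound on the noise. The guarantee for LoRA-Pre (Wang et al., 2026) has a constant error floor. These results aim to match full-state optimizers. We know of no earlier proof that compressing the momentum improves on them by a polynomial factor.

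**Spectral filtering and implicit regularization.** Vogels et al. (2019) suggested that low-rank updates act as a regularizer. Li et al. (2026) study dense momentum as a spectral filter, Kravatskiy et al. (2025) study low-rank updates derived from Ky Fan norms, and Luo et al. (2026) select training subspaces by streaming PCA. In matrix regression, the minimax rate $k(m+n)/T$ is classical and is reached by explicitly regularized estimators (Candès and Plan, 2011; Rohde and Tsybakov, 2011). Low-rank recovery is also known when the weights are truncated (Jain et al., 2010) or factorized (Gunasekar et al., 2017; Li et al., 2018). In our setting, the low-rank bias comes entirely from the optimizer's memory.

**Proof techniques.** We use the expansion of the truncated SVD due to Vu et al. (2021). Our instability argument adapts the two-trajectory coupling of Jin et al. (2017, 2021), which Criscitiello and Boumal (2019) and Sun et al. (2019) extended to manifolds. We apply it to the momentum, on a set whose curvature is unbounded, and control that curvature with a log-determinant potential. A gradient–momentum cross term in a potential is standard in hypocoercivity (Villani, 2009). The symmetry argument in our lower bound follows Ng (2004).

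## 3 PRELIMINARIES AND MAIN RESULTS

We first specify the algorithm and the regression model. We then state the two upper bounds and outline their proof.

### 3.1 Preliminaries

**Notation.** Matrices lie in $\mathbb R^{m\times n}$ with $m\ge n>r\ge1$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\sigma_i(A)$ for the $i$-th singular value. The rank-$r$ truncated SVD of $A$ is $\mathcal T(A)$, with ties broken measurably. The letter $\Gamma$ denotes a matrix with independent $N(0,1)$ entries, and $\bar\Gamma=\Gamma\,\mathbf 1\{\|\Gamma\|\le3\sqrt m\}$. For a horizon $T$, put
$$\ell=C_0\big(r+\log(mT)\big),$$
where $C_0$ is a sufficiently large absolute constant. The symbols $C$ and $\lesssim$ refer to absolute constants that do not depend on $C_0$, and $\tilde O$ hides powers of $\ell$.

#### 3.1.1 MLorc with Exact Truncation

Write the momentum coefficient as $\beta=1-h$. Starting from $W_0$ and $X_0=0$, the method receives a stochastic gradient $g_t$ at $W_t$ and sets
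$$M_t=\beta X_t+hg_t,\qquad X_{t+1}=\mathcal T(M_t),\qquad W_{t+1}=W_t-\alpha M_t. \tag{1}$$
We call (1) *MLorc-SGD*. Its only optimizer state is $X_t$, which takes $r(m+n)$ numbers. As in Shen et al. (2025), the weights are updated with the momentum before compression. Their implementation approximates $\mathcal T$ by a randomized SVD, whereas we analyze $\mathcal T$ itself.

#### 3.1.2 Gaussian Matrix Regression

Linearizing a network with scalar output around its pretrained weights gives a model that is linear in the weight update $W$. We take its standard Gaussian version. The samples are independent pairs $(A_t,y_t)$ with
$$y_t=\langle A_t,W^*\rangle+\epsilon_t,\qquad\|W^*\|_F\le1, \tag{2}$$
where $\epsilon_t$ and the entries of $A_t$ are independent $N(0,1)$ variables. Training starts at $W_0=0$. The gradient of the square loss on one sample is $g_t=(\langle A_t,W_t\rangle-y_t)A_t$, and the excess population loss is $\frac12\|W-W^*\|_F^2$.

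### 3.2 Guarantees for Truncated Momentum

#### 3.2.1 Convergence Analysis

**Assumption 3.1.** The function $f$ is bounded below, and $\|\nabla f(W)-\nabla f(W')\|_F\le L\|W-W'\|_F$ for all $W,W'$.

**Assumption 3.2.** For all $W,W'$, we have $\mathbb E\nabla f(W;\xi)=\nabla f(W)$, $\|\nabla f(W;\xi)\|\le B$ almost surely, and
$$\mathbb E\|\nabla f(W;\xi)-\nabla f(W';\xi)\|^2\le L^2\|W-W'\|_F^2 .$$

**Theorem 3.3.** *Suppose Assumptions 3.1 and 3.2 hold and $m\ge\ell^4$. Let $\Delta=f(W_0)-\inf f$. Run (1) with independent samples $\xi_t$ and independent perturbations $\bar\Gamma_t$, using*
$$g_t=\nabla f(W_t;\xi_t)+\frac{\ell^{15}B}{3\sqrt m}\,\bar\Gamma_t,\qquad h=\min\Big\{\frac1{10n},\ \max\Big\{\frac1T,\sqrt{\frac{L\Delta}{B^2T}}\Big\}\Big\},\qquad\alpha=\frac hL .$$
*Then*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(W_t)\|^2\lesssim\ell^{53}\Big(B\sqrt{\frac{L\Delta}T}+\frac{nL\Delta+B^2}T\Big).$$

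The proof is in Appendix B.2. For fixed $r$, the leading term in the number of samples needed to reach $\|\nabla f\|\le\varepsilon$ is $\tilde O(L\Delta B^2\varepsilon^{-4})$. The standard guarantee for SGD (Ghadimi and Lan, 2013) has the Frobenius variance in place of $B^2$, and that variance can be of order $nB^2$. However, the SGD guarantee controls the larger quantity $\|\nabla f\|_F$. The following results compare the methods on a common criterion, the population loss.

#### 3.2.2 Sample Complexity Analysis

**Theorem 3.4.** *Consider model (2). Let $k\ge1$, $m\ge\ell^{32}$ and $T\ge\ell^{51}k^2m$. Run (1) with one fresh sample per step, no perturbation, and $\alpha=h=k\ell^{24}/T$. With probability at least $0.9$,*
$$\|W_T-W^*\|_F^2\lesssim\sum_{i>k}\sigma_i(W^*)^2+\frac{\ell^{50}k^2m}T .$$

The proof is in Appendix B.3. No relation between $k$ and $r$ is required, and the condition number of $W^*$ does not appear. For fixed $k$ and $r$, the bound matches the minimax rate for rank-$k$ targets up to logarithms.

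#### 3.2.3 Outline of the Proof

Truncation limits the energy that one gradient can add to the momentum. The second-order term is $2rh^2\|g\|^2$, where dense momentum has $h^2\|g\|_F^2$. A descent argument then shows that $X_t$ is small on average (Lemma B.1).

It remains to show that a small momentum implies a small gradient. A second potential shows that, on average, the gradient has a small component tangent to the rank-$r$ matrices at $X_t$, and that $\sigma_r(X_t)$ is not too small (Lemma B.2). The remaining danger is a large normal component $N$. In that case the recursion has an unstable direction with growth rate $h\|N\|/\sigma_r(X_t)$. The momentum then moves farther than noise alone can carry it, which is possible only if the tangent component of the gradient becomes large (Lemma B.3).

## 4 COMPARISON WITH OTHER OPTIMIZERS

Consider optimizers that start at zero and compute their iterates from minibatch gradients. Call one *sign-equivariant* if, for every $S\in\{\pm1\}^{m\times n}$, multiplying all its gradients entrywise by $S$ multiplies all its iterates entrywise by $S$. This class contains momentum SGD, AdaGrad, AdamW, Lion and Adafactor, with any learning-rate schedule, momentum coefficients, weight decay, batch size and number of epochs.

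**Theorem 4.1.** *Consider model (2) with $T\ge1$ samples, and let $\hat W$ be the output of an optimizer.*

*(a) If the optimizer is sign-equivariant and $W^*=\mathbf 1\mathbf 1^\top/\sqrt{mn}$, then $\mathbb P(\|\hat W-W^*\|_F^2\le\frac14)\le 9T/(mn)$.*

*(b) If $\hat W$ lies in the span of $T$ matrices that depend only on $A_0,\dots,A_{T-1}$, then for some rank-one $W^*$ with $\|W^*\|_F=1$ we have $\mathbb P(\|\hat W-W^*\|_F^2\le\frac14)\le 2T/(mn)$.*

The proof is in Appendix B.4.

**Full fine-tuning.** Fix $r$ and $0<c<1$. Take $m=n\to\infty$, $T=\lceil m^{1+c}\rceil$, and the rank-one target in (a). MLorc-SGD has squared error $\tilde O(m^{-c})$ with probability at least $0.9$. Every sign-equivariant optimizer has squared error above $1/4$ with probability tending to one.

**Gradient compression.** A single-sample gradient is a scalar multiple of $A_t$, so $\mathcal T(g_t)$ is a multiple of $\mathcal T(A_t)$. Part (b) therefore applies to momentum SGD run on $\mathcal T(g_t)$. This method performs the two operations of (1), averaging and truncation, in the opposite order. Part (b) also applies to GaLore with plain SGD at batch size one and any refresh period, since its projectors depend only on the $A_t$. It makes no claim about GaLore with Adam or with large batches.

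**LoRA.** An adapter of rank $r$ has squared error at least $\sum_{i>r}\sigma_i(W^*)^2$, however much data it sees. By Theorem 3.4, momentum of rank $r$ has no such limit.

**MLorc-AdamW.** Take Algorithm 1 of Shen et al. (2025) with exact truncation, no weight decay, $\beta_1=\beta$, Adam constant $\varepsilon_A$, and learning rate $h\varepsilon_A(1-\beta^t)$ at its $t$-th step. As $\varepsilon_A\to\infty$, its update rule tends to that of (1). In model (2), each $M_t$ has a conditional density, so $\mathcal T$ is almost surely continuous at $M_t$. By induction, the first $T$ iterates converge almost surely to those of (1). Hence, for each $W^*$ and all large $\varepsilon_A$, the bound of Theorem 3.4 holds for MLorc-AdamW with probability at least $0.8$. The second moment is essentially inactive in this regime.

## 5 CONCLUSIONS AND FUTURE WORK

Truncating the momentum can reduce the sample size as well as the memory. In Gaussian regression with a target of fixed rank, it lowers the sample complexity from order $mn$ to $\tilde O(m+n)$ without constraining the weights.

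The results are asymptotic. We have not optimized the powers of $\ell$, and they give no useful numbers at current model sizes. Several questions remain open: (1) whether the gain survives a randomized SVD without power iterations; (2) whether it survives an active Adam preconditioner or the sign in Lion; (3) whether the perturbation in Theorem 3.3, which exceeds $B$ by a power of $\ell$, can be made smaller; and (4) whether $r\approx k$ gives the optimal linear dependence on $k$. Muon is not sign-equivariant and is not covered by Theorem 4.1.

# Appendix

Appendix A collects properties of the truncated SVD. Appendix B proves a general estimate for recursion (1) and then derives the three theorems. The constant $C_0$ is fixed last, so we may assume $Cr\le\ell$ for each absolute constant $C$ that appears.

## A Details on the Truncated SVD

For $X$ of rank at most $r$, fix an SVD $X=U\Sigma V^\top$ with $\Sigma\in\mathbb R^{r\times r}$, allowing zero singular values. Put $P=UU^\top$, $Q=VV^\top$, $P_\perp=I-P$ and $Q_\perp=I-Q$. The tangent projection is $\mathcal P_X(E)=E-P_\perp EQ_\perp$. It is an orthogonal projection for the Frobenius inner product, and its values have rank at most $2r$.

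**Lemma A.1.** *If $\operatorname{rank}X\le r$, then for every $E$ and every orthogonal projector $\Pi$ on $\mathbb R^m$,*
$$\|\Pi\,\mathcal T(X+E)\|_F^2\le\|\Pi X\|_F^2+2\langle\Pi X,E\rangle+2r\|E\|^2 .$$

*Proof.* We have $\mathcal T(X+E)=(X+E)Q'$ for an orthogonal projector $Q'$ of rank $r$. Let $\hat Q$ project onto the sum of the ranges of $Q$ and $Q'$. Then $\operatorname{rank}\hat Q\le2r$, $X\hat Q=X$, and
$$\|\Pi(X+E)Q'\|_F^2\le\|\Pi X+\Pi E\hat Q\|_F^2=\|\Pi X\|_F^2+2\langle\Pi X,E\rangle+\|\Pi E\hat Q\|_F^2 .$$
The last term is at most $2r\|E\|^2$. ∎

**Lemma A.2.** *Let $X$ have rank exactly $r$, and put $s=\sigma_r(X)$.*

*(a) The map $\mathcal T$ is smooth on the ball $\|A-X\|\le s/4$. There, for $j=1,2,3$, the matrix $\mathcal T^{(j)}(A)[E_1,\dots,E_j]$ has rank at most $8r$ and spectral norm $\lesssim s^{1-j}\prod_i\|E_i\|$. Moreover, $\mathcal T'(X)=\mathcal P_X$.*

*(b) If $Z$ is bounded and its law is invariant under left and right orthogonal transformations, then $\mathbb E\,\mathcal T''(X)[Z,Z]=0$.*

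*(c) Let $N=P_\perp NQ_\perp\ne0$. The map $\mathcal L(\delta)=\mathcal T''(X)[\delta,N]$ is self-adjoint for the Frobenius inner product and has operator norm $\|N\|/s$. There is a matrix $e=\mathcal P_X(e)$ with $\|e\|_F=1$ and $\mathcal Le=(\|N\|/s)e$.*

*Proof.* (a) Let $\mathcal A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$ be the symmetric dilation of $A$. By Weyl's inequality, its eigenvalues are at distance at least $s/4$ from the circle $|\zeta|=s/2$, and exactly $\pm\sigma_1(A),\dots,\pm\sigma_r(A)$ lie outside it. The dilation of $A-\mathcal T(A)$ is therefore
$$\frac1{2\pi i}\oint_{|\zeta|=s/2}\zeta(\zeta-\mathcal A)^{-1}d\zeta .$$
Differentiating under the integral and using $\|(\zeta-\mathcal A)^{-1}\|\le4/s$ gives the norm bounds. A $j$-th derivative is a limit of linear combinations of $2^j$ matrices of rank at most $r$, so its rank is at most $2^jr$.

With $X^\ddagger=U\Sigma^{-1}V^\top$, Theorem 2 of Vu et al. (2021) states that, as $E\to0$,
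$$\mathcal T(X+E)=X+\mathcal P_X(E)+X^\ddagger E^\top P_\perp EQ_\perp+P_\perp EQ_\perp E^\top X^\ddagger+P_\perp E(X^\ddagger)^\top EQ_\perp+O(\|E\|_F^3). \tag{3}$$
This identifies $\mathcal T'(X)$ and $\mathcal T''(X)$.

(b) The first and third quadratic terms of (3) change sign under $E\mapsto E(Q-Q_\perp)$. The second changes sign under $E\mapsto(P-P_\perp)E$.

(c) Polarizing (3) gives $\mathcal L(\delta)=N\delta^\top X^\ddagger+X^\ddagger\delta^\top N$. These two maps of $\delta$ are adjoint to each other. The first sends the block $P\delta Q_\perp$ into the block $P_\perp(\cdot)Q$, and the second does the reverse. Each has norm at most $\|N\|/s$, so their sum does too. Let $(u,v)$ be a singular pair of $X$ for $s$, and let $(u_N,v_N)$ be a top singular pair of $N$. Substitution shows that $e=(u_Nv^\top+uv_N^\top)/\sqrt2$ has the stated properties. ∎

## B Proofs

### B.1 Lemmas

In this subsection, $f$ satisfies Assumption 3.1, and
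$$m\ge\ell^4,\qquad\frac1{10mT}\le h\le\frac1{10n},\qquad\alpha=h/L .$$
The gradients are $g_t=g(W_t;\omega_t)$ with i.i.d. $\omega_t$ and $\mathbb Eg(W;\omega)=\nabla f(W)$. We assume that, for some $\sigma>0$ and all $W,W'$, the following hold.

- **(O1)** $g(W;\omega)=Y+Z$, where $\|Y\|\le\ell^{-15}\sigma$ and $\|Z\|\le\sigma$. The law of $Z$ is invariant under left and right orthogonal transformations, and $\mathbb E\|Zv\|^2\ge\sigma^2/\ell$ for unit vectors $v$. The matrices $Y$ and $Z$ may be dependent.
- **(O2)** If $\|e\|_F=1$, the laws of $g(W;\omega)$ and $g(W;\omega)+(\sigma/m)e$ are within total variation distance $0.1$.
- **(O3)** $\mathbb E\|g(W;\omega)-g(W';\omega)\|^2\le L^2\|W-W'\|_F^2/h$.

We allow any initial state with $\operatorname{rank}X_0\le r$ and $\|X_0\|\le2\sigma$. After dividing $f$, $g$, $X$ and $\sigma$ by $L$, we may take $L=1$ and $\alpha=h$. Let $\mathbb E_t$ denote expectation given the history before $g_t$ is drawn, and put
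$$G_t=\nabla f(W_t),\qquad\lambda_t=\|G_t\|,\qquad\eta=h\sigma^2,\qquad\mathcal E_t=f(W_t)-\inf f+\tfrac12\|X_t\|_F^2 .$$
Since $\mathbb EZ=0$, we have $\lambda_t\le\ell^{-15}\sigma$. Also $\|g_t\|\le2\sigma$, and by induction $\|X_t\|\le2\sigma$. Since $4hn\le1$,
$$\|hg_t\|_F\le\sqrt\eta,\qquad\|M_t\|_F\le\|X_t\|_F+\sqrt\eta . \tag{4}$$

**Lemma B.1.** *We have $\mathbb E_t\mathcal E_{t+1}\le\mathcal E_t-\frac h2\|X_t\|_F^2+5rh\eta$.*

*Proof.* Smoothness and (4) give
$$\mathbb E_tf(W_{t+1})\le f(W_t)-h\beta\langle G_t,X_t\rangle+h^2(\|X_t\|_F^2+\eta).$$
Lemma A.1, applied to $\beta X_t$ and $hg_t$, gives
$$\tfrac12\mathbb E_t\|X_{t+1}\|_F^2\le\tfrac12\beta^2\|X_t\|_F^2+h\beta\langle G_t,X_t\rangle+4rh\eta .$$
Add the two inequalities and use $h\le1/20$. ∎

To control the gradient, we define
$$\theta=40h\sigma,\qquad\hat s_t=\sqrt{\sigma_r(X_t)^2+\theta^2},\qquad p_t=\|\mathcal P_{X_t}(G_t)\|_F,\qquad q_t=\eta/\hat s_t,$$
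$$d_t=p_t^2+\ell^{-4}q_t^2+\|X_t\|_F^2+\eta .$$

**Lemma B.2.** *For every stopping time $\tau$ bounded by a constant $J$,*
$$\mathbb E\sum_{t<\tau}d_t\lesssim\frac{\mathcal E_0+\eta}h+r\eta J+\ell^{-23}\,\mathbb E\sum_{t<\tau}\lambda_t^2 .$$

*Proof.* Consider the potential
$$\Phi_t=\langle G_t,X_t\rangle+\ell^{-3}\eta\,b(X_t),\qquad b(X)=\sum_{i\le r}\log\big(1+\sigma_i(X)^2/\theta^2\big).$$
We bound its one-step increase from below. Drop the index $t$, mark time $t+1$ by a plus sign, and put $s=\sigma_r(X)$.

*Step 1: the cross term.* Let $R=X^+-\beta X-h\mathcal P_X(g)$.

Suppose $s\ge\theta$. Then Lemma A.2 applies at $\beta X$, and $R$ equals $\frac{h^2}2\mathcal T''(\beta X)[g,g]$ up to a remainder of nuclear norm $\lesssim rh^3\sigma^3/\hat s^2$. The part quadratic in $Z$ has mean zero. The parts involving $Y$ have nuclear norm $\lesssim r\ell^{-15}h^2\sigma^2/\hat s$.

Suppose instead that $s<\theta$. Since $\|M-X^+\|=\sigma_{r+1}(M)\le h\|g\|$, we have $\|R\|\le8h\sigma$. As $\operatorname{rank}R\le4r$ and $\hat s\lesssim h\sigma$, this gives $\|R\|_*\lesssim rh^3\sigma^3/\hat s^2$.

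In both cases,
$$|\mathbb E\langle G,R\rangle|\le Crh\Big(\ell^{-15}\lambda q+\frac\lambda\sigma q^2\Big)\le h\ell^{-14}(\lambda q+q^2)\le h\big(2\ell^{-5}q^2+\ell^{-23}\lambda^2\big).$$
Next, $\langle G,X\rangle\le p\|X\|_F\le p^2/4+\|X\|_F^2$, and
$$|\langle G^+-G,X^+\rangle|\le h\|M\|_F^2\le2h(\|X\|_F^2+\eta).$$
Combining these bounds,
$$\mathbb E\langle G^+,X^+\rangle-\langle G,X\rangle\ge h\Big(\tfrac34p^2-2\ell^{-5}q^2-3\|X\|_F^2-2\eta-\ell^{-23}\lambda^2\Big). \tag{5}$$

*Step 2: the logarithmic term.* For $i\le r$ we have $\sigma_i(X^+)=\sigma_i(M)\ge\sigma_i(MV)$. Put $\Lambda=\theta^2I+\Sigma^2$ and $F=U^\top gV$. Expanding $(MV)^\top MV$ gives $b(X^+)-b(X)\ge\log\det(I+H_0+H_1+H_2)$, where
$$H_0=(\beta^2-1)\Lambda^{-1}\Sigma^2,\quad H_1=\beta h\Lambda^{-1/2}(\Sigma F+F^\top\Sigma)\Lambda^{-1/2},\quad H_2=h^2\Lambda^{-1/2}V^\top g^\top gV\Lambda^{-1/2}.$$
These matrices satisfy $\|H_0\|\le2h\le0.1$, $\|H_1\|\le0.1$ and $0\preceq H_2\preceq I/400$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$,
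$$b(X^+)-b(X)\ge\sum_{i=0}^2\big(\operatorname{tr}H_i-3\|H_i\|_F^2\big).$$

The term with $i=0$ is at least $-3rh$.

For $i=1$, we have $\mathbb E\operatorname{tr}H_1\ge-2h\sqrt r\,p/\hat s$. Orthogonal invariance gives $\mathbb E(u^\top Zv)^2\le\sigma^2/m$ for unit vectors $u,v$. Hence
$$\mathbb E\|H_1\|_F^2\le\frac{4h^2\,\mathbb E\|F\|_F^2}{\hat s^2}\lesssim\frac{h^2\sigma^2}{\hat s^2}\Big(\frac{r^2}m+r\ell^{-30}\Big)\lesssim\frac{h^2\sigma^2}{\ell^2\hat s^2}.$$

The term with $i=2$ is at least $0.99\operatorname{tr}H_2$. If $v$ is the last column of $V$, then (O1) gives $\mathbb E\operatorname{tr}H_2\ge h^2\mathbb E\|gv\|^2/\hat s^2\ge h^2\sigma^2/(4\ell\hat s^2)$.

Altogether,
$$\eta\,\big(\mathbb Eb(X^+)-b(X)\big)\ge h\Big(\frac{q^2}{8\ell}-2\sqrt r\,pq-3r\eta\Big). \tag{6}$$

*Step 3: summation.* We have $2\sqrt r\ell^{-3}pq\le p^2/4+\ell^{-5}q^2$. So (5) and (6) yield
$$\mathbb E_t\Phi_{t+1}-\Phi_t\ge h\Big(\frac{p_t^2}2+\frac{q_t^2}{16\ell^4}-3\|X_t\|_F^2-3\eta-\ell^{-23}\lambda_t^2\Big).$$
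Smoothness gives $\|G_t\|_F^2\le2(f(W_t)-\inf f)$, and $0\le b(X_t)\le2r\log(1/h)\le\ell^2$. Thus $|\Phi_t|\le\mathcal E_t+\eta$. Lemma B.1 and optional stopping give
$$\mathbb E\,\mathcal E_\tau+\frac h2\,\mathbb E\sum_{t<\tau}\|X_t\|_F^2\le\mathcal E_0+5rh\eta J .$$
Summing the increments of $\Phi$ up to $\tau$ proves the lemma. ∎

**Lemma B.3.** *From every admissible initial state, there is a stopping time $\bar\tau$ with $1\le\bar\tau\le1/h$ such that*
$$\mathbb E\sum_{j<\bar\tau}\lambda_j^2\le\ell^{22}\,\mathbb E\sum_{j<\bar\tau}d_j .$$

*Proof.* Write $\lambda=\lambda_0$. If $\lambda^2\le\ell^{22}d_0$, take $\bar\tau=1$. Otherwise,
$$p_0,\ \|X_0\|_F,\ \sqrt\eta\le\ell^{-11}\lambda,\qquad q_0\le\ell^{-9}\lambda. \tag{7}$$

*Step 1: scales.* By (7), $\hat s_0\ge\ell^9h\sigma^2/\lambda\ge\ell^{24}h\sigma$. So $s:=\sigma_r(X_0)\ge\hat s_0/2\ge\ell^{23}h\sigma$. Let $N=G_0-\mathcal P_{X_0}(G_0)$, which satisfies $\lambda/2\le\|N\|\le\lambda$. Put
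$$\gamma=\frac{h\|N\|}s,\qquad K=\Big\lceil\frac\ell\gamma\Big\rceil,\qquad\rho=\ell^{-3}s .$$
Then $\gamma\le h\sigma/s\le\ell^{-23}$, and (7) gives
$$\frac{Kh\lambda}s\le4\ell,\qquad Kh\le4\ell^{-10},\qquad\frac{Kh^2\sigma^2}{s^2}\le\frac{4\ell\eta}{\lambda s}\le8\ell^{-8}. \tag{8}$$

Let $\tau$ be the first $j$ with $\|X_j-X_0\|_F>\rho$, and let $\bar\tau=\min\{\tau,K\}$. Write $X_{j+1}=\mathcal T(X_j+E_j)$ with $E_j=h(g_j-X_j)$. Then $\|E_j\|\le4h\sigma\le\rho$. So before time $\tau$, every matrix at which we expand $\mathcal T$ lies in the ball of Lemma A.2 around $X_0$. By (4), (7) and (8),
$$\|G_j-G_0\|_F\le Kh\big(\|X_0\|_F+\rho+\sqrt\eta\big)\le\ell^{-11}\lambda\qquad(j\le\bar\tau). \tag{9}$$

*Step 2: $\mathbb P(\tau\le K)\ge1/4$.* Take $\mathcal L$ and $e$ from Lemma A.2(c) for $X_0$ and $N$. Consider two runs from the same initial state, and mark the second by primes. By (O2), their first gradients can be coupled so that $g_0'=g_0+(\sigma/m)e$ with probability at least $0.9$. For $j\ge1$, give both runs the same $\omega_j$. Condition on a pair $(g_0,g_0')$ satisfying that equality.

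Let $\delta_j=X_j'-X_j$ and $w_j=W_j'-W_j$. Put $x_j=(\delta_j,w_j)$, with norm $|x_j|^2=\|\delta_j\|_F^2+\|w_j\|_F^2$. Let $\bar e=(e,0)$ and $\iota=h\sigma/m$. Lemma A.2(a) gives $\|\delta_1-\iota e\|_F\lesssim\iota\sqrt r\,h\sigma/s$, and $w_1=-h\iota e$. Hence
$$|x_1/\iota-\bar e|\le1/\ell. \tag{10}$$

For $1\le j<\min\{\tau,\tau',K\}$, write $\delta_{j+1}-\delta_j=I_1+I_2$, where
$$I_1=\int_0^1\!\!\int_0^1\mathcal T''(X_j+t_1\delta_j+t_2E_j)[\delta_j,E_j]\,dt_1dt_2,\qquad I_2=\mathcal T(X_j'+E_j')-\mathcal T(X_j'+E_j).$$

For the first term, $\|I_1\|_F\lesssim\sqrt r(h\sigma/s)|x_j|$. Setting $t_2=0$ in the integrand changes it by at most $C\sqrt r(h\sigma/s)^2|x_j|$ in Frobenius norm, and makes it linear in $E_j$. By (7) and (9), the conditional mean $h(G_j-X_j)$ of $E_j$ is within $Ch\ell^{-11}\lambda$ of $hN$. The point $X_j+t_1\delta_j$ is within $\rho$ of $X_0$. Therefore
$$\|\mathbb E_jI_1-h\mathcal L\delta_j\|_F\lesssim\sqrt r\Big(\ell^{-3}\frac{h\lambda}s+\frac{h^2\sigma^2}{s^2}\Big)|x_j| .$$

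For the second term, $E_j'-E_j=h(g_j'-g_j)-h\delta_j$. Its conditional mean has Frobenius norm at most $2h|x_j|$, and (O3) gives $\mathbb E_j\|E_j'-E_j\|^2\lesssim h|x_j|^2$. Moreover, $I_2$ differs from $\mathcal P_{X_j'}(E_j'-E_j)$ by at most $C\sqrt r(h\sigma/s)\|E_j'-E_j\|$ in Frobenius norm. Thus
$$\mathbb E_j\|I_2\|_F^2\lesssim rh|x_j|^2,\qquad\|\mathbb E_jI_2\|_F\lesssim\sqrt r\Big(h+\frac{h^2\sigma^2}{s^2}\Big)|x_j| .$$

Finally, $w_{j+1}-w_j=-h\beta\delta_j-h^2(g_j'-g_j)$. By (O3) and $hn\le1$, we have $\mathbb E_j\|w_{j+1}-w_j\|_F^2\le4h^2|x_j|^2$.

Let $\mathcal J(\delta,w)=(\delta+h\mathcal L\delta,\,w)$. These estimates show that $x_{j+1}=\mathcal Jx_j+\Xi_j$, with
$$|\mathbb E_j\Xi_j|\le\chi|x_j|,\qquad\mathbb E_j|\Xi_j|^2\le\chi|x_j|^2,\qquad\chi=Cr\Big(\ell^{-3}\frac{h\lambda}s+\frac{h^2\sigma^2}{s^2}+h\Big).$$
By (8), $K\chi\le1/\ell$.

Define $\tilde x_j=x_j/(\iota(1+\gamma)^{j-1})$ up to time $\min\{\tau,\tau'\}$. After that time, continue with $\tilde x_{j+1}=\mathcal J\tilde x_j/(1+\gamma)$. The operator $\mathcal J/(1+\gamma)$ is self-adjoint, has norm one, and fixes $\bar e$. So for $1\le j<K$,
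$$\mathbb E|\tilde x_{j+1}|^2\le(1+3\chi)\,\mathbb E|\tilde x_j|^2,\qquad\mathbb E\langle\tilde x_{j+1},\bar e\rangle\ge\mathbb E\langle\tilde x_j,\bar e\rangle-\chi\,\mathbb E|\tilde x_j| .$$
With (10), these give $\mathbb E|\tilde x_K|^2\le1+C/\ell$ and $\mathbb E\langle\tilde x_K,\bar e\rangle\ge1-C/\ell$. Hence $\mathbb E|\tilde x_K-\bar e|^2\lesssim1/\ell$, and $|\tilde x_K-\bar e|\le\frac12$ with conditional probability at least $0.9$.

On that event, $\min\{\tau,\tau'\}>K$ is impossible, because it would imply
$$2\rho\ge\|\delta_K\|_F\ge\frac{h\sigma}{2m}(1+\gamma)^{K-1}\ge\frac{h\sigma}{2m}\exp(\ell/3)>\sigma\ge2\rho .$$
Removing the conditioning gives $\mathbb P(\min\{\tau,\tau'\}\le K)\ge0.81$. The two runs have the same law, so $\mathbb P(\tau\le K)\ge1/4$.

*Step 3: leaving the ball forces $d_j$ to be large.* For $j<\bar\tau$, Lemma A.2(a) gives
$$X_{j+1}-X_j=h\mathcal P_{X_j}(G_j)-hX_j+h\mathcal P_{X_j}(g_j-G_j)+R_j,\qquad\|R_j\|_F\lesssim\sqrt r\,h^2\sigma^2/s .$$
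The third term is a martingale difference of Frobenius norm $\lesssim\sqrt r\,h\sigma$. By Step 2,
$$\frac\rho4\le\mathbb E\|X_{\bar\tau}-X_0\|_F\le h\,\mathbb E\sum_{j<\bar\tau}\big(p_j+\|X_j\|_F\big)+C\sqrt{rK}\,h\sigma+C\sqrt r\,\frac{Kh^2\sigma^2}s .$$
By (8), the last two terms sum to at most $C\sqrt r\,\ell^{-4}s\le\rho/8$. The Cauchy–Schwarz inequality and (8) now give
$$\mathbb E\sum_{j<\bar\tau}d_j\ge\frac{\rho^2}{128h^2K}\ge\frac{K\lambda^2}{2048\,\ell^8}.$$
By (9), $\sum_{j<\bar\tau}\lambda_j^2\le4K\lambda^2$. This proves the lemma. ∎

**Lemma B.4.** *From every admissible initial state and for every integer $J\ge1$,*
$$\sum_{t<J}\mathbb E\big(\lambda_t^2+\|X_t\|_F^2\big)\lesssim\ell^{22}\Big(\frac{\mathcal E_0}h+r\eta\Big(J+\frac1h\Big)\Big).$$

*Proof.* The bound on $\|X_t\|_F^2$ follows from Lemma B.1. For $\lambda_t$, divide time into consecutive windows by applying Lemma B.3 to the state at the start of each window. Let $\tau$ be the first window endpoint that is at least $J$. It is a stopping time, and $\tau\le J+1/h$. Whether a window starts before $J$ is known at its start. We may therefore sum the conditional inequalities over these windows, which gives
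$$\mathbb E\sum_{t<\tau}\lambda_t^2\le\ell^{22}\,\mathbb E\sum_{t<\tau}d_t .$$
Insert Lemma B.2 and move the term $C\ell^{-1}\mathbb E\sum_{t<\tau}\lambda_t^2$ to the left side. ∎

### B.2 Proof of Theorem 3.3

Put $\sigma=\ell^{15}B$, $Y=\nabla f(W;\xi)$ and $Z=\sigma\bar\Gamma/(3\sqrt m)$. We use the bound $\mathbb P(\|\Gamma\|>\sqrt m+\sqrt n+x)\le\exp(-x^2/2)$ of Davidson and Szarek (2001). It gives $\mathbb P(\bar\Gamma\ne\Gamma)\le\exp(-m/2)$ and, by Cauchy–Schwarz, $\mathbb E\|\bar\Gamma v\|^2\ge0.9m$ for unit vectors $v$. So (O1) holds.

Shifting a standard Gaussian vector by a vector of length $x$ changes its law by at most $x$ in total variation. Conditioning on $\xi$, the distance in (O2) is therefore at most $3/\sqrt m+2\exp(-m/2)\le0.1$. Condition (O3) follows from Assumption 3.2.

The chosen $h$ lies in the range required in Appendix B.1. Restoring $L$ in Lemma B.4 gives
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(W_t)\|^2\lesssim\ell^{53}\Big(\frac{L\Delta}{hT}+hB^2+\frac{B^2}T\Big).$$
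Substituting the value of $h$ completes the proof. ∎

### B.3 Proof of Theorem 3.4

*Step 1: a bounded oracle.* Let $D=W-W^*$ and $\nu=(1+\|D\|_F^2)^{1/2}$. The normalized residual $z=(\langle A,D\rangle-\epsilon)/\nu$ is standard normal. Given $z$, the matrix $A$ is Gaussian with mean $zD/\nu$ and covariance $I-D\otimes D/\nu^2$. The square root of this covariance is $I-D\otimes D/(\nu(\nu+1))$. So the stochastic gradient has the law of
$$\nu z\Gamma+z^2D-\frac{z\langle\Gamma,D\rangle}{\nu+1}D, \tag{11}$$
with $z$ and $\Gamma$ independent. Given $z$, this matrix is Gaussian with covariance at least $z^2I$. We generate the run using (11).

Let $\kappa^2=2\log(400T)$, and let $\bar D$ be the projection of $D$ onto the Frobenius ball of radius $10$. Put $\bar\nu=(1+\|\bar D\|_F^2)^{1/2}$ and $\bar z=z\mathbf 1\{|z|\le\kappa\}$. Let $\operatorname{clip}$ denote projection onto $[-10\kappa,10\kappa]$. Define
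$$\bar g=Z+Y,\qquad Z=\bar\nu\bar z\bar\Gamma,\qquad Y=\bar z^2\bar D-\frac{\bar z\operatorname{clip}\langle\Gamma,\bar D\rangle}{\bar\nu+1}\bar D .$$
Then $\mathbb E\bar g=c\bar D$, where $c=\mathbb E\bar z^2\in[\frac12,1]$. This is the gradient of a $1$-smooth function $f\ge0$ that equals $\frac c2\|D\|_F^2$ when $\|D\|_F\le10$ and is at least $50c$ elsewhere.

We check the conditions of Appendix B.1 with $L=1$ and $\sigma=33\kappa\sqrt m$. Note that $1/T\le h\le1/(\ell^{27}m)$.

- For (O1), we have $\|Z\|\le\sigma$ and $\mathbb E\|Zv\|^2\ge0.45m\ge\sigma^2/\ell$, and the law of $Z$ is orthogonally invariant. Also $\|Y\|\le20\kappa^2\le\ell^{-15}\sigma$, because $m\ge\ell^{32}$.
- For (O2), $\bar g$ agrees with (11) evaluated at $\bar D$, except with probability at most $4\exp(-\kappa^2/2)+\exp(-m/2)\le0.02/T$. Conditioning on $z$ shows that the shift changes the law of (11) by at most $\mathbb P(|z|\le0.01)+100\sigma/m\le0.02$. The total distance is at most $0.06$.
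- For (O3), the quantities $\bar D$, $\bar\nu$ and $\bar D/(\bar\nu+1)$ are bounded Lipschitz functions of $W$ with absolute constants, and $\mathbb E\langle\Gamma,H\rangle^2=\|H\|_F^2$ for every $H$. Hence the mean-square spectral distance is at most $C(m+\kappa^4)\|W-W'\|_F^2\le\|W-W'\|_F^2/h$.

We now analyze the run driven by $\bar g$. Let $\tau$ be its first time with $\|D_t\|_F>10$. A union bound shows that it agrees with the true run up to time $\min\{\tau,T\}$, except with probability at most $0.02$. Since $r\sigma^2\le\ell^2m$,
$$\Theta:=rh\eta T\le\ell^{50}k^2m/T\le1/\ell .$$
By Lemma B.1, $\mathcal E_t+5rh\eta(T-t)$ is a nonnegative supermartingale for $t\le T$, and $\mathcal E_0\le c/2$. The maximal inequality gives
$$\mathbb P(\tau\le T)\le\frac{c/2+5\Theta}{50c}\le0.02 .$$

*Step 2: the error stays close to rank $k$.* Let $\Pi$ project onto the orthogonal complement of the top $k$ left singular vectors of $W^*$, with $\Pi=0$ if $k\ge n$. Put $\mathsf t=\|\Pi W^*\|_F^2=\sum_{i>k}\sigma_i(W^*)^2$ and
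$$\mathcal E_t^\perp=\tfrac c2\|\Pi D_t\|_F^2+\tfrac12\|\Pi X_t\|_F^2 .$$
For $t<\tau$ we have $G_t=cD_t$. Expanding the square and using (4),
$$\tfrac c2\mathbb E_t\|\Pi D_{t+1}\|_F^2\le\tfrac c2\|\Pi D_t\|_F^2-h\beta\langle G_t,\Pi X_t\rangle+h^2(\|\Pi X_t\|_F^2+\eta).$$
Lemma A.1 with this $\Pi$ gives
$$\tfrac12\mathbb E_t\|\Pi X_{t+1}\|_F^2\le\tfrac12\beta^2\|\Pi X_t\|_F^2+h\beta\langle G_t,\Pi X_t\rangle+4rh\eta .$$
The cross terms cancel, so $\mathbb E_t\mathcal E^\perp_{t+1}\le\mathcal E_t^\perp+5rh\eta$ for $t<\tau$. Consequently,
$$\mathbb E\big[\mathcal E_t^\perp\mathbf 1\{\tau>t\}\big]\le\mathsf t/2+5\Theta\qquad(t\le T). \tag{12}$$
The matrix $(I-\Pi)D_t$ has rank at most $k$ and spectral norm at most $\|D_t\|$. Hence, for $t<\tau$,
$$\mathcal E_t\le k\lambda_t^2+\|X_t\|_F^2+\mathcal E_t^\perp . \tag{13}$$

*Step 3: contraction.* Let $a_t=\mathbb E[\mathcal E_t\mathbf 1\{\tau>t\}]$. Lemma B.1 gives $a_{t'}\le a_t+5\Theta$ for $t\le t'\le T$. Let $J=\lceil T/\ell\rceil$, so that $hJ\ge k\ell^{23}$.

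For $t_0+J\le T$, apply Lemma B.4 from time $t_0$ on the event $\{\tau>t_0\}$. With (12) and (13), this gives
$$a_{t_0+J}\le\frac1J\sum_{t=t_0}^{t_0+J-1}a_t+5\Theta\le Ck\ell^{22}\Big(\frac{a_{t_0}}{hJ}+r\eta\Big)+\frac{\mathsf t}2+10\Theta\le\frac{a_{t_0}}2+C(\mathsf t+\Theta).$$
The last inequality uses $k\ell^{22}r\eta\le\Theta$. There are at least $\ell/3$ consecutive intervals of length $J$ in $[0,T]$, and $2^{-\ell/3}\le1/T$. Therefore $a_T\lesssim\mathsf t+\Theta+1/T$.

On $\{\tau>T\}$ we have $\|D_T\|_F^2\le4\mathcal E_T$. By Markov's inequality, $\mathcal E_T\mathbf 1\{\tau>T\}\le20a_T$ except with probability $0.05$. Together with the two exceptional events of Step 1, the failure probability is at most $0.09$. ∎

### B.4 Proof of Theorem 4.1

(a) Write $\circ$ for the entrywise product. If $(A_t,y_t)$ follows (2) with target $W^*$, then $(S\circ A_t,y_t)$ follows (2) with target $S\circ W^*$. On the transformed data, the gradient at $S\circ W$ is $S\circ g$, where $g$ is the original gradient at $W$. By induction and sign-equivariance, the output becomes $S\circ\hat W$. So the law of the error is the same for all targets $S/\sqrt{mn}$, and we may take $S$ uniformly at random.

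Each $y_t$ has variance $2$ and the label noise has variance $1$. The mutual information $I$ between $S$ and the data is therefore at most $\frac T2\log2$.

If the squared error is at most $1/4$, then the sign pattern of $\hat W$ differs from $S$ in at most $mn/4$ entries. By Hoeffding's inequality, a fixed pattern is this close to a uniform $S$ with probability at most $\pi_0=\exp(-mn/8)$. Fano's inequality for approximate recovery (Duchi and Wainwright, 2013) bounds the success probability by $(I+\log2)/\log(1/\pi_0)$. This is at most $8(T/2+1)\log2/(mn)\le9T/(mn)$.

(b) Let $W^*=uv^\top$, with $u$ and $v$ independent uniform unit vectors. For every fixed $H$, we have $\mathbb E\langle W^*,H\rangle^2=\|H\|_F^2/(mn)$. The given span has dimension at most $T$ and is independent of $W^*$. So the projection of $W^*$ onto it has expected squared Frobenius norm at most $T/(mn)$.

A squared error of at most $1/4$ requires this squared norm to be at least $3/4$. By Markov's inequality, that has probability at most $4T/(3mn)$. The same bound therefore holds for at least one fixed pair $(u,v)$. ∎
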